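# On sampled-data model predictive control with an input reserve for output tracking at higher relative degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennstädt, Lanza and Worthmann showed that, for relative degree one, model predictive control (MPC) with piecewise constant inputs keeps the tracking error in a prescribed funnel for every stage cost and without terminal conditions. We extend this to every relative degree, under a growth condition on the dynamics and a non-trapping condition on the funnel. Both hold for linear minimum-phase systems, and for rigid robots in sufficiently narrow funnels. No derivative of the error is constrained or penalized. The only change is that the unapplied part of each plan keeps a fraction of the input bound in reserve. Every horizon longer than the time shift works if the input bound is large enough and the sampling is fast enough. If the input gain depends only on the current output, the reserve may be arbitrarily small. Without a reserve, cost-independent feasibility is attainable for all linear minimum-phase systems of relative degree $r$ with $m$ outputs exactly when $r=1$ or $(r,m)=(2,1)$.

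## I. Introduction

An MPC scheme is usable only if each of its optimal control problems (OCPs) has an admissible control. Without terminal conditions, this is usually deduced from optimality and from properties of the stage cost, see e.g. [7], [8]. A more demanding property is *strong feasibility*, cf. [9]: the scheme remains feasible whichever admissible control is selected. The cost is then free, and the solver may stop at any admissible point.

Funnel MPC [2], [3] addresses output tracking within time-varying error bounds. Dennstädt, Lanza and Worthmann [1] proved that, for relative degree one, it works with sampled-data inputs and any continuous stage cost, given a large input bound and a small step length. They left higher relative degree for future work.

Higher relative degree is treated in [4] with additional feasibility constraints and in [5] with a barrier on a weighted sum of error derivatives. The thesis [6] develops the latter approach and includes a sampled-data version. These results need no growth condition and no prediction beyond the time shift. However, they confine auxiliary error variables to auxiliary funnels, which the control objective does not ask for. Whether the error alone can be used, given a long horizon, is asked in [5].

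We answer the cost-independent form of this question for sampled-data inputs. Our OCP contains only the original funnel and input bounds. The bound is $u_{\max}$ on the part of the horizon that is applied, and $\theta u_{\max}$ on the rest.

- Under a growth condition and a non-trapping condition, the scheme is strongly feasible for every relative degree $r$ and all large $u_{\max}$. The factor $\theta$ must lie below a gain ratio, which equals one if the gain depends only on the current output. Both parts of the horizon must be at least of order $u_{\max}^{-1/r}$, and the step length at most of this order.
- Terms of critical growth, such as Coriolis forces, are allowed. The non-trapping condition concerns these terms and cannot be dropped.
- With $\theta=1$, which is the algorithm of [1], there are linear counterexamples unless $r=1$ or $(r,m)=(2,1)$. For them no input bound and no horizon gives cost-independent feasibility under fast sampling.

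The proofs use several known ideas. Tightening constraints along the horizon is standard in robust MPC [10]. Slowing a motion along its path is Hollerbach's dynamic scaling [11]. Our auxiliary feedback is a sampled unit-vector sliding-mode law [12], related to the controller of [13]. Two counterexamples rest on Kolmogorov's inequality and Euler splines [16], [17].

Section II describes the setting, and Section III contains the algorithm and the main result. Section IV gives the counterexamples, and Section V concludes. The proofs of the theorems are in the appendix.

**Nomenclature.** $\|\cdot\|$ is the Euclidean or the induced matrix norm, and $\|\cdot\|_\infty$ is the essential supremum norm. $W^{k,\infty}$ is the space of functions with bounded weak derivatives of orders $0,\dots,k$. We write $\chi(y)=(y,\dot y,\dots,y^{(r-1)})$. Relations between measurable functions hold almost everywhere.

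## II. System class and control objective

### A. System class

We take the initial time to be zero and consider
$$
y^{(r)}(t)=h(\chi(y)(t))+f[y](t)+G(y(t))\,g[y](t)\,u(t),\qquad y|_{[-\sigma,0]}=y^0, \tag{1}
$$
where $f[y]:=f\circ\mathbf T(\chi(y))$ and $g[y]:=g\circ\mathbf T(\chi(y))$. Here $u(t),y(t)\in\mathbb R^m$, $\sigma\ge0$, and $y^0$ is of class $C^{r-1}$. For $\sigma=0$ the initial datum is the vector $\chi(y)(0)$. The operator $\mathbf T$ is of the type used in [1].

**Definition II.1.** An operator $\mathbf T:C([-\sigma,\infty),\mathbb R^{rm})\to L^\infty_{\rm loc}([0,\infty),\mathbb R^l)$ is *admissible* if it has the following properties.

- *Causality:* $\mathbf T(x)|_{[0,t]}$ depends only on $x|_{[-\sigma,t]}$.
- *Local Lipschitz property:* for every $t\ge0$ and every continuous $x$ on $[-\sigma,t]$ there are $\Delta,b,c>0$ such that any continuations $x_1,x_2$ of $x$ that stay within distance $b$ of $x(t)$ on $I=[t,t+\Delta]$ satisfy $\|\mathbf T(x_1)-\mathbf T(x_2)\|_{L^\infty(I)}\le c\|x_1-x_2\|_{L^\infty(I)}$.
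- *Boundedness:* $\mathbf T$ maps uniformly bounded sets to uniformly bounded sets.

We call $\mathbf T$ *continuous* if, for every $t$, uniform convergence $x_n\to x$ on $[-\sigma,t]$ implies $\mathbf T(x_n)\to\mathbf T(x)$ in measure on $[0,t]$.

Admissibility does not imply continuity, as $\mathbf T(x)(t)=\operatorname{sgn}x(t-1)$ shows. We need continuity only for the existence of minimizers.

**Definition II.2.** System (1) belongs to the class $\mathcal S^{m,r}$ if $\mathbf T$ is admissible, $f,g,G,h$ are continuous, $G$ is pointwise invertible, and the following conditions hold.

- *Homogeneity:* $h(x_0,\lambda x_1,\dots,\lambda^{r-1}x_{r-1})=\lambda^rh(x_0,\dots,x_{r-1})$ for all $\lambda\ge0$.
- *Growth:* for every $R>0$ there are constants $0<g_{\min}\le g_{\max}$ and a function $\rho$ with $\rho(\Lambda)\to0$ as $\Lambda\to\infty$ with the following property. If $\Lambda\ge1$, and $\|y\|\le R$ and $\|y^{(k)}\|\le\Lambda^k$ for $1\le k<r$ on $[-\sigma,t]$, then on $[0,t]$
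$$
\|f[y]\|\le\rho(\Lambda)\Lambda^r,\qquad \|g[y]\|\le g_{\max},\qquad \langle z,g[y]z\rangle\ge g_{\min}\|z\|^2\quad(z\in\mathbb R^m). \tag{2}
$$

Solutions are understood in the sense of Carathéodory. For a bounded input, every solution extends to a maximal one, which is global if $\chi(y)$ is bounded; see [14] and [5]. As in [1], the model is exact and the plant follows the predicted response. If responses are not unique, a control is understood to come with a chosen response.

**Remark II.1.** For $r=1$, homogeneity forces $h=0$, and (2) follows from the boundedness of $\mathbf T$ whenever $g$ is pointwise positive definite. Thus $\mathcal S^{m,1}$ contains the class of [1]. The following systems belong to the class with $g\equiv I$ and continuous $\mathbf T$.

- Linear minimum-phase systems $(A,B,C)$ of strict relative degree $r$. Their Byrnes–Isidori form gives $h=0$ and $G=CA^{r-1}B$.
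- Fully actuated rigid robots $M(y)\ddot y+C(y,\dot y)\dot y+b(y,\dot y)=u$, where $b$ grows at most linearly in $\dot y$ for bounded $y$. Here $G=M^{-1}$ and $h=-M^{-1}C\dot y$.

### B. Control objective

Let $y_{\rm ref}\in W^{r,\infty}([0,\infty),\mathbb R^m)$, and let $\psi\in W^{1,\infty}([0,\infty),\mathbb R)$ satisfy $\psi_0:=\inf\psi>0$. The error $e=y-y_{\rm ref}$ is to stay in the funnel, that is,
$$
\|e(t)\|\le\psi(t). \tag{3}
$$
From now on we fix
$$
R:=1+\max\{\|y^0\|_\infty,\ \|y_{\rm ref}\|_\infty+\|\psi\|_\infty\},\qquad \gamma:=\max_{\|x\|\le R}\|G(x)^{-1}\|,
$$
and $g_{\min},g_{\max},\rho$ refer to this $R$.

**Definition II.3.** The funnel is *non-trapping* if the following holds for every $(c,b)$ in the closure of $\{(y_{\rm ref}(t),\psi(t)):t\ge0\}$. Every solution of $Y^{(r)}=h(\chi(Y))$ on $[0,\infty)$ or on $(-\infty,0]$ with $\chi(Y)$ bounded and $\|Y-c\|\le b$ is constant.

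**Remark II.2.** For $h=0$ every funnel is non-trapping, since bounded polynomials are constant. For a robot, the solutions in question are the geodesics of the mass metric.

For any given $h$ and $y_{\rm ref}$, the funnel is non-trapping if $\|\psi\|_\infty$ is small enough. Indeed, a non-constant trapped solution can be rescaled in time so that $\max_{1\le k<r}\|Y^{(k)}\|_\infty^{1/k}=1$. Then $Y^{(r)}$ has a bound that is uniform for $\|\psi\|_\infty\le1$. The Landau–Kolmogorov inequality on a half-line gives $\|Y^{(k)}\|_\infty\le C\|\psi\|_\infty^{1-k/r}$, a contradiction for small $\|\psi\|_\infty$.

## III. Sampled-data MPC

A *partition* $\mathcal P$ is a sequence $0=t_0<t_1<\dots$ tending to infinity, and $|\mathcal P|:=\sup_i(t_{i+1}-t_i)$. A *step function* is constant on each $[t_i,t_{i+1})$. A *stage cost* is any continuous function $\ell:[0,\infty)\times\mathbb R^m\times\mathbb R^m\to[0,\infty)$. We impose (3) as a constraint. This is equivalent to setting the cost to infinity outside the funnel, as in [1].

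**Algorithm 1 (sampled-data MPC with input reserve).**

**Given:** system (1), $y_{\rm ref}$, $\psi$, a stage cost $\ell$, a bound $u_{\max}>0$, and $\theta\in(0,1]$.

**Set** a time shift $\delta>0$, a horizon $T\ge\delta$, a partition $\mathcal P$ containing $\delta\mathbb N_0$, and $\hat t=0$.

**Steps:**

1. Measure $y$ on $[-\sigma,\hat t]$. Let $\mathcal U(\hat t)$ be the set of step functions $u$ on $[\hat t,\hat t+T]$ whose response exists and satisfies (3) on this interval, and for which
$$
\|u\|\le u_{\max}\ \text{ on }[\hat t,\hat t+\delta),\qquad \|u\|\le\theta u_{\max}\ \text{ on }[\hat t+\delta,\hat t+T].
$$
2. Solve
$$
\operatorname*{minimize}_{u\in\mathcal U(\hat t)}\ \int_{\hat t}^{\hat t+T}\ell(t,y(t),u(t))\,dt. \tag{4}
$$
3. Apply the solution on $[\hat t,\hat t+\delta)$, replace $\hat t$ by $\hat t+\delta$, and return to Step 1.

For $\theta=1$ this is the algorithm of [1]. We call it *strongly feasible* if $\mathcal U(0)\neq\emptyset$ and every later set $\mathcal U(\hat t)$ is non-empty, whichever elements of the earlier sets were applied.

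**Theorem III.1.** *Let (1) belong to $\mathcal S^{m,r}$, let the funnel be non-trapping, and let $\|e(0)\|<\psi(0)$.*

*(a) For every $\theta\in(0,g_{\min}/g_{\max})$ there are $u_*,c_1,c_2>0$ such that Algorithm 1 is strongly feasible whenever*
$$
u_{\max}\ge u_*,\qquad \min\{\delta,T-\delta\}\ge c_1u_{\max}^{-1/r},\qquad |\mathcal P|\le c_2u_{\max}^{-1/r}. \tag{5}
$$
*In particular, every $\theta\in(0,1)$ is allowed if $g\equiv I$.*

*(b) Let $r=2$, $m=1$, $h=0$, $g\equiv1$, and let $G$ be constant. Suppose that, for some $L$ and all $y_1,y_2,t$,*
$$
|f[y_1](t)-f[y_2](t)|\le L\sup_{[-\sigma,t]}\|\chi(y_1)-\chi(y_2)\|.
$$
*Then (a) also holds for $\theta=1$, without the lower bound on $\delta$.*

*(c) Let $r=1$, $\theta=1$, and $u_{\max}>\gamma(\rho(1)+\|\dot y_{\rm ref}\|_\infty+\|\dot\psi\|_\infty)/g_{\min}$. Then there is $\tau>0$ such that the algorithm is strongly feasible for all $T\ge\delta>0$ and $|\mathcal P|\le\tau$. Here $\|e(0)\|\le\psi(0)$ suffices.*

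*In each case, every closed loop generated by admissible controls is global and satisfies, for all $t\ge0$:*

*(i) $\|u(t)\|\le u_{\max}$;*

*(ii) $\|e(t)\|\le\psi(t)$;*

*(iii) $\|y^{(k)}(t)\|\le Ku_{\max}^{k/r}$ for $1\le k<r$, with $K$ independent of $u_{\max},\delta,T,\mathcal P$.*

*If $\mathbf T$ is continuous, then (4) has a minimizer at every step, for every stage cost.*

Part (a) is the main assertion. It covers any $0<\delta<T$ once $u_{\max}$ is large and $|\mathcal P|$ is small. Part (c) contains the feasibility assertion of the main theorem of [1].

The idea of the proof is as follows. On the time scale $u_{\max}^{-1/r}$ the drift $f$ is negligible and the funnel is almost frozen. Non-trapping bounds the derivatives of every admissible trajectory on this scale. A short inward pulse, paid for by the reserve, moves the previous plan off the funnel boundary. The resulting path is then traversed with decreasing speed until the system rests, after which little input is needed. A sampled feedback realizes this manoeuvre by a step function. The manoeuvre only shows that the next admissible set is non-empty, and the algorithm never computes it.

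**Remark III.1.** Under (5), a time shift generally contains many sampling intervals. One may nevertheless re-optimize at each sampling instant over the remainder of $[\hat t,\hat t+T]$ with unchanged bounds, as in [15]. The remainder of the current plan is admissible for this problem. The applied input, followed by the last plan, is again an element of $\mathcal U(\hat t)$. Hence the feasibility assertions and (i)–(iii) carry over.

## IV. Examples

The following examples show the limits of Theorem III.1. In all of them $y_{\rm ref}=0$, the initial state is zero, and $G=g=I$. We use the funnels $\psi\equiv1$ and
$$
\psi_\square(t):=\min\bigl\{2,\ \tfrac12+\operatorname{dist}(t,\{n^2:n\in\mathbb N\})\bigr\}.
$$
We say that Algorithm 1 *fails* if, for some stage cost, it arrives after finitely many steps at an OCP without a solution.

**Theorem IV.1.**

*(a) Let $r\ge2$, $m\ge2$, $\psi\equiv1$ and $\theta=1$. Consider $\ddot y=\dot y+u$ if $r=2$, and $y^{(r)}=u$ if $r\ge3$. For all $u_{\max},\delta,T$, the algorithm fails for every sufficiently fine partition.*

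*(b) The same holds for $r\ge3$, $m=1$, $\psi=\psi_\square$, $\theta=1$ and $y^{(r)}=u$.*

*(c) Let $r\ge2$, $m=1$, $\psi\equiv1$, $\theta\in(0,1]$ and $y^{(r)}=u$. There is $c>0$ such that, if $T-\delta\le c\,u_{\max}^{-1/r}$, the algorithm fails for every sufficiently fine partition.*

*(d) Let $r\ge3$, $m=1$, $\psi=\psi_\square$, $\theta\in(0,1]$ and $y^{(r)}=u$. There is $C>0$ such that, if $\mathcal P=\tau\mathbb N_0$ with $Cu_{\max}^{-1/r}\le\tau\le1$, the algorithm fails for all $\delta\in\tau\mathbb N$ and $T\ge\delta$.*

*(e) Let $m=2$, $\psi=\psi_\square$ and $\ddot y=-\|\dot y\|^2y+u$. For all $\theta,u_{\max},\delta,T$, the algorithm fails for every sufficiently fine partition.*

By (c) and (d), the bounds in (5) on $T-\delta$ (for $r\ge2$) and on $|\mathcal P|$ (for $r\ge3$) have the optimal order. Example (e) satisfies every hypothesis of Theorem III.1(a) except non-trapping. Parts (a) and (b), together with Theorem III.1(b) and (c), determine how far the unmodified algorithm of [1] extends.

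**Corollary IV.1.** *For given $r$ and $m$, the following are equivalent.*

1. *For every linear minimum-phase system of strict relative degree $r$ with $m$ inputs and outputs, and all $y_{\rm ref}$, $\psi$ and initial states with $\|e(0)\|<\psi(0)$, there are $u_{\max},\delta,T,\tau$ such that Algorithm 1 with $\theta=1$ is initially and recursively feasible for all stage costs and all partitions with $|\mathcal P|\le\tau$.*
2. *$r=1$ or $(r,m)=(2,1)$.*

## V. Conclusion

Under the growth and non-trapping conditions, an input reserve makes sampled-data MPC strongly feasible at every relative degree, with no terminal condition and no constraint on derivatives. Except for $r=1$ and $(r,m)=(2,1)$, the reserve cannot be omitted even for linear systems.

The constants in (5) rest on compactness arguments and are not explicit. We have not shown that the lower bound on $\delta$ is necessary, or that the threshold $g_{\min}/g_{\max}$ is sharp when it is less than one. Model mismatch is not treated.

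## Appendix

### A. Preliminaries

Assume the hypotheses of Theorem III.1 and put $\lambda:=u_{\max}^{1/r}$. Except in the proof of part (c), we take $\lambda\ge1$. Constants, Landau symbols and the threshold implicit in "for large $\lambda$" are uniform in $\hat t,\delta,T,\mathcal P$ and in the solution considered. Fix a smooth non-increasing function $\zeta$ with $\zeta=1$ on $(-\infty,\frac12]$ and $\zeta=0$ on $[1,\infty)$.

For $M\ge1$, a solution is *$M$-tame* if $\|y\|\le R$ and $\|y^{(k)}\|\le M\lambda^k$ for $1\le k<r$ on its whole history.

**Lemma A.1.** *There is $K\ge1$ such that, for all $\lambda\ge1$ and $b\ge1/\lambda$, every solution on $[-\sigma,b]$ that satisfies $\|u\|\le\lambda^r$ and (3) on $[0,b]$ is $K$-tame.*

*Proof.* We may assume $r\ge2$. Put $\Lambda:=\max_{t\in[-\sigma,b]}\max_{1\le k<r}\|y^{(k)}(t)\|^{1/k}$. It suffices to bound $\Lambda/\lambda$.

Suppose there are solutions $y_n$ with $\Lambda_n/\lambda_n\to\infty$. For large $n$ the maximum is attained at some $a_n\in[0,b_n]$. Let $Y_n(s):=y_n(a_n+s/\Lambda_n)$ for $a_n+s/\Lambda_n\in[0,b_n]$. This interval contains $0$ and has length $b_n\Lambda_n\to\infty$. The derivatives of $Y_n$ of orders $1,\dots,r-1$ are bounded by one, and one of them has norm one at $s=0$. By (2),
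$$
\|Y_n^{(r)}-h(\chi(Y_n))\|\le\rho(\Lambda_n)+C(\lambda_n/\Lambda_n)^r\to0 .
$$
Moreover, $\|Y_n(s)-y_{\rm ref}(a_n)\|\le\psi(a_n)+C|s|/\Lambda_n$.

Pass to a subsequence along which $(y_{\rm ref}(a_n),\psi(a_n))$ converges and, by the Arzelà–Ascoli theorem, $\chi(Y_n)$ converges locally uniformly on $[0,\infty)$ or on $(-\infty,0]$. The limit is a non-constant solution of the kind excluded by Definition II.3. ∎

We enlarge $K$ so that it also bounds the derivatives of $y^0$.

**Fast time.** Given a point $t'$ of $\mathcal P$, put $s=\lambda(t-t')$ and $Y(s):=y(t'+s/\lambda)$. Define $Y_{\rm ref},\Psi,E$ from $y_{\rm ref},\psi,e$ in the same way, and let $v:=u/u_{\max}$. The images of the points of $\mathcal P$ are called *grid points*. By homogeneity, (1) becomes
$$
A[Y]:=G(Y)^{-1}\bigl(Y^{(r)}-h(\chi(Y))\bigr)=\Gamma v+d, \tag{6}
$$
with $\Gamma=g[y]$ and $d=\lambda^{-r}G(Y)^{-1}f[y]$. As long as the solution is $M$-tame,
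$$
\|\Gamma\|\le g_{\max},\qquad \langle z,\Gamma z\rangle\ge g_{\min}\|z\|^2,\qquad \|d\|\le\gamma M^r\rho(M\lambda). \tag{7}
$$
The last bound tends to zero as $\lambda\to\infty$. Also, $\Psi'$ and $Y_{\rm ref}^{(k)}$ for $1\le k\le r$ are $O(1/\lambda)$.

We use the expression $A[\cdot]$ for arbitrary curves too. It is a continuous function of $(Y,\dots,Y^{(r)})$, hence uniformly continuous on bounded sets. It vanishes when $Y'=\dots=Y^{(r)}=0$.

**Lemma A.2 (tracking).** *Let $M\ge1$ and $\varepsilon,\mu\in(0,1]$. There is $\nu>0$ such that the following holds for large $\lambda$ and $\lambda|\mathcal P|\le\nu$. Let $Y$ be an $M$-tame solution up to a grid point $s_0$, and let $\alpha$ be a step function with values in $(0,1]$. Let $Z\in W^{r,\infty}([s_0,\infty))$ satisfy $\chi(Z)(s_0)=\chi(Y)(s_0)$ and*
$$
\|Z\|\le R-1,\qquad \|Z^{(k)}\|\le M\ \ (1\le k<r),\qquad \|A[Z]\|\le g_{\min}\alpha-\varepsilon .
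$$
*Then some step function $v$ with $\|v\|\le\alpha$ yields $\|Y-Z\|\le\mu$ on $[s_0,\infty)$.*

*Proof.* Put $W=Y-Z$, $\xi=(\frac d{ds}+1)^{r-1}W$ and $p=G(Y)^\top\xi$. Let $n=p/\|p\|$, with $n=0$ where $p=0$. Between consecutive grid points $s_i$ and $s_{i+1}$ apply $v=-\alpha\,n(s_i)$.

Since $\chi(W)(s_0)=0$, the function $\chi(W)$ is obtained from $\xi$ by stable proper filters. Hence $\|\chi(W)(s)\|\le C_0\sup_{[s_0,s]}\|\xi\|$. Let $0<\omega\le\mu/C_0$, and consider the maximal interval starting at $s_0$ on which $\|\xi\|\le\omega$. There $Y$ is $(M+1)$-tame.

Write $\xi'=W^{(r)}+B\chi(W)$ with a constant matrix $B$. Then (6) gives $\xi'=G(Y)(\Gamma v-A[Z]+\tilde d)$, where
$$
\tilde d=d+G(Y)^{-1}\bigl(h(\chi(Y))-h(\chi(Z))+(G(Y)-G(Z))A[Z]+B\chi(W)\bigr).
$$
Fix $\omega$ so small that $\|\tilde d\|\le\varepsilon/2$ for large $\lambda$.

The functions $\xi'$ and $Y'$ are uniformly bounded, so $p$ has a modulus of continuity independent of $\lambda$ and $\mathcal P$. If $\|\xi(s)\|\ge\omega/2$, then $\|p(s)\|\ge\omega/(2\gamma)$. For small $\nu$ and such $s\in[s_i,s_{i+1})$ we therefore have $\|n(s)-n(s_i)\|\le\varepsilon/(2g_{\max})$. Consequently,
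$$
\tfrac12(\|\xi\|^2)'=\langle p,\Gamma v-A[Z]+\tilde d\rangle\le\|p\|\bigl(-g_{\min}\alpha+\tfrac\varepsilon2+g_{\min}\alpha-\varepsilon+\tfrac\varepsilon2\bigr)=0 .
$$
Thus $\|\xi\|$ never exceeds $\omega/2$. The solution is bounded, hence global, and $\|W\|\le\mu$. ∎

**Lemma A.3 (braking).** *Let $M\ge1$ and $\varepsilon,\mu,\theta\in(0,1]$. There are $N\ge1$ and $\nu>0$ such that the following holds for large $\lambda$ and $\lambda|\mathcal P|\le\nu$. Let $Y$ be an $M$-tame solution up to a grid point $s_0$. Let $X\in W^{r,\infty}([s_0,s_0+N])$ satisfy $\chi(X)(s_0)=\chi(Y)(s_0)$ and*
$$
\|X^{(k)}\|\le M\ \ (1\le k<r),\qquad \|A[X]\|\le g_{\min}-\varepsilon,\qquad \|X-Y_{\rm ref}\|\le\Psi-\mu. \tag{8}
$$
*Then, for every grid point $s_*\ge s_0+N$, there is a step function $v$ with $\|v\|\le1$, and $\|v\|\le\theta$ on $[s_*,\infty)$, that keeps the error in the funnel on $[s_0,\infty)$.*

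*Proof.* We may assume $s_0=0$, $\varepsilon\le\theta g_{\min}$ and $\mu\le\psi_0$. By (8), $X^{(r)}$ has a bound independent of $N$. Define
$$
\varphi(s):=\int_0^s\zeta(\varsigma/N)\,d\varsigma,\qquad Z(s):=Y_{\rm ref}(s)+\zeta(s/N-1)\bigl(X(\varphi(s))-Y_{\rm ref}(s)\bigr).
$$
Then $\varphi(s)=s$ near zero, $0\le\varphi\le N$ and $0\le\varphi'\le1$. Moreover, $\varphi^{(j)}=O(1/N)$ for $2\le j\le r$, and $\varphi$ is constant on $[N,\infty)$. So $Z\in W^{r,\infty}$ and $\chi(Z)(0)=\chi(Y)(0)$.

On $[0,N]$ we have $Z=X\circ\varphi$, and the chain rule gives
$$
Z^{(k)}=(\varphi')^k\,X^{(k)}\circ\varphi+O(1/N),\qquad 1\le k\le r,
$$
where the first term is read as zero on the interval where $\varphi'=0$. By homogeneity and uniform continuity,
$$
A[Z]=(\varphi')^r\,A[X]\circ\varphi+o(1)\qquad(N\to\infty).
$$
On $[N,\infty)$ we have $Z^{(k)}=O(1/N+1/\lambda)$ for $1\le k\le r$.

Fix $N$ large. For large $\lambda$ it follows that $\|Z^{(k)}\|\le M+1$ for $1\le k<r$, and
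$$
\|A[Z]\|\le g_{\min}-\varepsilon/2\ \text{ on }[0,N],\qquad \|A[Z]\|\le\theta g_{\min}-\varepsilon/2\ \text{ on }[N,\infty).
$$
For $s\le2N$,
$$
\|Z(s)-Y_{\rm ref}(s)\|\le\|X(\varphi(s))-Y_{\rm ref}(s)\|\le\Psi(s)-\mu+O(N/\lambda),
$$
and $Z=Y_{\rm ref}$ afterwards. Hence $\|Z-Y_{\rm ref}\|\le\Psi-\mu/2$ for large $\lambda$. Apply Lemma A.2 with the constants $M+1,\varepsilon/2,\mu/2$, taking $\alpha=1$ before $s_*$ and $\alpha=\theta$ from $s_*$ on. ∎

### B. Proof of Theorem III.1

*Step 1: initial feasibility in (a) and (b).* Use fast time at $t'=0$, and let
$$
X(s):=Y(0)+\zeta(s)\sum_{k=1}^{r-1}Y^{(k)}(0)\frac{s^k}{k!}.
$$
Take $M=K$, $\varepsilon=\min\{1,g_{\min}/2\}$ and $\mu=\min\{1,(\psi(0)-\|e(0)\|)/2\}$, and let $N,\nu$ be given by Lemma A.3. Since $Y^{(k)}(0)=O(1/\lambda)$ for $1\le k<r$, conditions (8) hold on $[0,N]$ for large $\lambda$. If $\lambda\delta\ge N$ and $\lambda|\mathcal P|\le\nu$, the lemma with $s_*=\lambda\delta$ gives $\mathcal U(0)\ne\emptyset$. For $\theta=1$ the choice of $s_*$ is irrelevant, so no condition on $\delta$ is needed.

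*Step 2: an inward pulse.* Assume the setting of (a), and suppose an element of $\mathcal U(\hat t)$ has been applied on $[\hat t,\hat t+\delta)$. Use fast time at $t'=\hat t+\delta$. Let $Y^\star$ be the rest of the predicted response. It is defined on $[0,S]$ with $S=\lambda(T-\delta)$, and we may assume $S\ge1$. Put $E^\star=Y^\star-Y_{\rm ref}$.

By Lemma A.1, $Y^\star$ together with the closed-loop past is $K$-tame. Let $\varepsilon:=\min\{1,(g_{\min}-\theta g_{\max})/4\}$. For large $\lambda$, every $(K+1)$-tame solution has $\|d\|\le\varepsilon$. The reserve therefore gives
$$
\|A[Y^\star]\|\le\theta g_{\max}+\varepsilon\le g_{\min}-3\varepsilon. \tag{9}
$$
In particular, $Y^\star$ and $E^\star$ are uniformly bounded in $W^{r,\infty}([0,S])$.

Choose a unit vector $n$ with $E^\star(0)=\|E^\star(0)\|n$, and put $G_0=G(Y^\star(0))$. Let $Y$ be the response, from $s=0$ on, to the constant input $v=-G_0^\top n/\|G_0^\top n\|$, and put $z=Y-Y^\star$. While $Y$ is $(K+1)$-tame, $\chi(Y)$ has a uniform Lipschitz constant. Since $\|Y(0)\|\le R-1$, there is a uniform $s_1\in(0,1]$ such that $Y$ exists and is $(K+1)$-tame on $[0,s_1]$. On this interval,
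$$
z^{(r)}=G_0\bigl(\Gamma v+d-A[Y^\star]\bigr)+o(1)\qquad(s_1\to0).
$$
By (7) and (9), the inner product of the first term with $n$ is at most $-2\varepsilon\|G_0^\top n\|\le-2\varepsilon/\gamma$.

As $z^{(r)}$ is uniformly bounded, we can fix $\beta\in(0,1]$ and then decrease $s_1$ so that, on $[0,s_1]$,
$$
\langle n,z^{(r)}\rangle\le-\varepsilon/\gamma,\qquad z^{(r)}\in\mathcal C:=\{x:\langle n,x\rangle\le-\beta\|x\|\},\qquad \|E^\star-E^\star(0)\|\le\beta\psi_0/8. \tag{10}
$$

Put $c:=\beta\psi_0/(16\|\psi\|_\infty)$. We claim that
$$
\|\vartheta E^\star(s)+x\|\le\Psi(s)-c\|x\| \tag{11}
$$
for all $s\in[0,s_1]$, $\vartheta\in[\frac12,1]$ and $x\in\mathcal C$ with $\|x\|\le\beta\psi_0/8$. If $\|E^\star(0)\|\le\psi_0/2$, the left side is at most $\frac58\psi_0+\|x\|\le\psi_0-\|x\|$. Otherwise (10) gives $\langle E^\star(s),x\rangle\le-\beta\psi_0\|x\|/4$, and so
$$
\|\vartheta E^\star(s)+x\|^2\le\Psi(s)^2-\beta\psi_0\|x\|/8 .
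$$
Taking square roots proves (11).

*Step 3: recursive feasibility in (a).* Let $\eta\in(0,\frac12]$ and $\iota\in(0,s_1/4]$ be constants to be fixed below. If $\lambda|\mathcal P|\le\iota$, there is a grid point $s_0\in[\iota,2\iota]$. We apply the pulse only on $[0,s_0)$, and put
$$
q(s):=\int_0^{\min\{s,s_0\}}\frac{(s-\varsigma)^{r-1}}{(r-1)!}\,z^{(r)}(\varsigma)\,d\varsigma .
$$
Then $q=z$ on $[0,s_0]$, and afterwards $q$ is the Taylor polynomial of $z$ at $s_0$ of degree $r-1$. Since $\mathcal C$ is a closed convex cone, $q$ takes values in $\mathcal C$. Moreover, $\chi(q)=O(\iota)$ on $[0,2]$, and (10) gives
$$
\|q(s)\|\ge\frac{\varepsilon\iota^r}{\gamma\,r!}\qquad(s\ge s_0).
$$
For small $\iota$, inequality (11) with $\vartheta=1$ shows that the error stays in the funnel during the pulse.

On $[s_0,S]$ define
$$
X(s):=Y^\star(s)+\zeta(s-1)\,q(s)-\eta\bigl(1-\zeta(s/s_1)\bigr)E^\star(s).
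$$
Since $s_0\le s_1/2$, we have $\chi(X)(s_0)=\chi(Y)(s_0)$. Also $X-Y^\star=O(\eta+\iota)$ in $W^{r,\infty}([s_0,S])$, uniformly in $S$. By (9), the first two conditions in (8) hold with $M=K+1$ if $\eta$ and $\iota$ are small.

Fix such an $\eta$, and then fix $\iota$ small relative to $\eta$. Using (11) on the first interval, we get
$$
\|X-Y_{\rm ref}\|\le
\begin{cases}
\Psi-c\,\varepsilon\iota^r/(\gamma\,r!)&\text{on }[s_0,s_1],\\
(1-\eta)\Psi+O(\iota)\le\Psi-\eta\psi_0/2&\text{on }[s_1,S].
\end{cases}
$$
Thus (8) holds on $[s_0,S]$ with constants $M,\varepsilon,\mu$ independent of $S$ and $\lambda$.

Let $N,\nu$ be given by Lemma A.3 for these constants. Suppose $\lambda\min\{\delta,T-\delta\}\ge N+1$ and $\lambda|\mathcal P|\le\min\{\nu,\iota\}$. Then the lemma applies with the grid point $s_*=\lambda\delta$. The pulse, followed by the input from the lemma, gives an element of $\mathcal U(\hat t+\delta)$. Choosing $u_*,c_1,c_2$ to meet these requirements and those of Step 1 proves (a) by induction.

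*Step 4: recursive feasibility in (b).* After rescaling $u$ we may assume $G=1$, so that (6) reads $Y''=v+d$. Let $Y^\star,E^\star,S$ be as in Step 2, now with $S\ge K+1$. Let $v^\star$, with $|v^\star|\le1$, be the input of $Y^\star$, and let $d^\star$ be its drift term.

Put $x=E^\star(0)$, $w=(Y^\star)'(0)\in[-K,K]$ and $b=\Psi(0)$. By symmetry assume $x+w|w|/2\ge0$. Let $w_+=\max\{w,0\}$ and $\pi(s)=x+ws-s^2/2$. For $\eta\in(0,\frac12]$ and $\lambda|\mathcal P|\le\eta$, choose a grid point $s_0\in[w_++\eta,w_++2\eta]$. Then $s_0\le K+1$. Fix $\eta$ so small that
$$
\pi(s_0)-\frac{\pi'(s_0)^2}{2(1-\eta)}=x+\frac{w|w|}2+O(\eta)\ge-\frac{\psi_0}2. \tag{12}
$$
Apply $v=-1$ on $[0,s_0)$. While the response is $(K+2)$-tame, we have, as $\lambda\to\infty$,
$$
Y'(s)=\pi'(s)+o(1),\qquad E(s)=\pi(s)+o(1)s,\qquad \Psi(s)=b+o(1)s. \tag{13}
$$

For the upper boundary, put $z=Y-Y^\star$ and $I(s)=\int_0^s(1+v^\star)$, which is non-negative and non-decreasing. The Lipschitz assumption gives $|d-d^\star|(s)\le C\lambda^{-1}\sup_{[0,s]}|z'|$. For large $\lambda$, therefore,
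$$
|z'(s)+I(s)|\le\tfrac12\sup_{[0,s]}|z'| .
$$
It follows first that $\sup_{[0,s]}|z'|\le2I(s)$, and then that $z'\le0$. Hence $E\le E^\star\le\Psi$.

For the lower boundary, note that $\pi$ is concave, $\pi(0)\ge-b$, and $\pi(s_0)\ge-b+\psi_0/2$ by (12). Thus $\pi(s)\ge-b+\psi_0s/(2K+2)$ on $[0,s_0]$, and (13) gives $E\ge-\Psi$ for large $\lambda$. Since also $|\pi'|\le K+1$, tameness persists up to $s_0$.

We have $\pi(w_+)\le b+o(1)$ and $\pi'(w_+)\le0$. Therefore $E(s_0)\le b-\eta^2/2+o(1)$, and $Y'(s_0)<0$ for large $\lambda$. Let $X$ start from $\chi(Y)(s_0)$, satisfy $X''=1-\eta$ until $X'=0$, and be constant afterwards. By (12) and (13),
$$
-\psi_0/2-o(1)\le X-Y_{\rm ref}(0)\le b-\eta^2/2+o(1).
$$
Take $M=K+2$, $\varepsilon=\eta$ and $\mu=\min\{\eta^2,\psi_0\}/4$, and let $N$ be given by Lemma A.3 with $\theta=1$. For large $\lambda$, (8) holds on $[s_0,s_0+N]$. The lemma gives $\mathcal U(\hat t+\delta)\ne\emptyset$ for small $\lambda|\mathcal P|$.

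*Step 5: part (c).* Choose $\varepsilon>0$ with
$$
u_{\max}(g_{\min}-\varepsilon g_{\max})\ge\gamma\bigl(\rho(1)+\|\dot y_{\rm ref}\|_\infty+\|\dot\psi\|_\infty\bigr).
$$
Start at a point of $\mathcal P$ up to which (3) holds. Put $p=G(y)^\top e$ and $n=p/\|p\|$, with $n=0$ where $p=0$. Apply $u=-u_{\max}n(t_i)$ on $[t_i,t_{i+1})$.

While $\|y\|\le R$, the function $p$ has a modulus of continuity independent of $\mathcal P$, and $\|p\|\ge\|e\|/\gamma$. For small $\tau$ we thus have $\|n(t)-n(t_i)\|\le\varepsilon$ whenever $t\in[t_i,t_{i+1})$ and $\|e(t)\|\ge\psi_0$. At these times
$$
\tfrac d{dt}\|e\|\le\rho(1)+\|\dot y_{\rm ref}\|_\infty-u_{\max}(g_{\min}-\varepsilon g_{\max})/\gamma\le-\|\dot\psi\|_\infty .
$$
Hence $\|e\|-\psi$ cannot become positive, which proves strong feasibility.

*Step 6: the remaining assertions.* Claims (i) and (ii) follow from the definition of $\mathcal U(\hat t)$, and (iii) follows from Lemma A.1.

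Let $\mathbf T$ be continuous, and take a minimizing sequence $(u_n)$ for (4), with responses $y_n$. The horizon meets finitely many sampling intervals, so a subsequence of $(u_n)$ converges uniformly to a step function obeying the input bounds. By Lemma A.1 and (1), $(y_n)$ is bounded in $W^{r,\infty}([\hat t,\hat t+T])$. Along a further subsequence, $\chi(y_n)$ converges uniformly. Continuity of $\mathbf T$ and dominated convergence allow us to pass to the limit in the integrated form of (1). The limit satisfies (3), and the costs converge, so it is a minimizer. ∎

### C. Proof of Theorem IV.1

Call a state *lost at time $a$* if no measurable input with $\|u\|\le u_{\max}$ keeps the solution starting there at time $a$ in the funnel on $[a,\infty)$.

The lost states form an open set. Indeed, in each example, solutions in the funnel with bounded inputs and bounded initial states have uniformly bounded states on compact intervals. This is clear for the linear systems, and for (e) it follows from the bound on $\dot H$ below. The Arzelà–Ascoli theorem and weak-$*$ compactness of the inputs then show that the complement is closed.

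**Lemma A.4.** *Let $a>0$, and let $\hat t$ be the largest multiple of $\delta$ less than $a$. Let $\bar y$ be the response on $[0,\hat t+T]$ to an input with $\|\bar u\|\le\theta u_{\max}$, and suppose that $\|\bar y\|<\psi$ there.*

1. *If $\bar u$ is a step function for $\mathcal P$, then for some stage cost the closed loop coincides with $\bar y$ on $[0,a]$.*
2. *If $\chi(\bar y)(a)$ is lost at time $a$, then the algorithm fails for every sufficiently fine partition.*

*Proof.* For the first claim, extend $\bar y$ continuously and take $\ell=\|y-\bar y(t)\|^2$. Inductively, at every step up to $\hat t$ the restriction of $\bar u$ is admissible with cost zero. So every minimizer reproduces $\bar y$.

For the second claim, replace $\bar u$ by its means over the sampling intervals. These obey the same bound and converge to $\bar u$ in $L^1$ as $|\mathcal P|\to0$. For fine partitions the response therefore stays strictly inside the funnel and is in a lost state at time $a$. Now use the first claim. ∎

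*Part (a).* By projection onto two coordinates it suffices to treat $m=2$, and we identify $\mathbb R^2$ with $\mathbb C$. Write the system as $Q(D)y=u$, where $D=d/dt$ and $Q(s)=s^2-s$ or $Q(s)=s^r$. Choose $\omega>0$ with $|Q(i\omega)|=u_{\max}$. There are $\alpha,k>0$ with
$$
Q(\alpha+i\omega)=-k\,Q(i\omega). \tag{14}
$$
For $r\ge3$ take $\alpha=\omega\tan(\pi/r)$. For $r=2$ take $\alpha=1+2\omega^2$ and $k=1+4\omega^2$.

We first prove a rigidity property. Suppose $|y|\le1$ and $|Q(D)y|\le u_{\max}$ on $\mathbb R$. Suppose also that $z(t):=y(t)-e^{i\omega t}$ is a multiple of $e^{(\beta+i\omega)t}$ for $t\le0$, where $\beta>\alpha$. Then $z=0$.

Indeed, the two constraints imply
$$
\operatorname{Re}(e^{-i\omega t}z)\le-\tfrac12|z|^2,\qquad \operatorname{Re}\frac{e^{-i\omega t}Q(D)z}{Q(i\omega)}\le0 .
$$
Since input and output are bounded, so is $\chi(z)$. We may therefore multiply by $e^{-\alpha t}$, integrate over $\mathbb R$, and integrate by parts without boundary terms. With $\hat z=\int_{\mathbb R}e^{-(\alpha+i\omega)t}z\,dt$ and (14), this gives
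$$
\operatorname{Re}\hat z\le-\tfrac12\int_{\mathbb R}e^{-\alpha t}|z|^2\,dt,\qquad -k\operatorname{Re}\hat z\le0 .
$$
Hence $z=0$.

The polynomial $\beta\mapsto Q(\beta+i\omega)/Q(i\omega)$ does not have real coefficients, because all its roots have imaginary part $-\omega$. So it takes a non-real value $q$ at some $\beta>\alpha$. Choose $c\in\mathbb C$ with $\operatorname{Re}c<0$ and $\operatorname{Re}(qc)<0$. After multiplying $c$ by a small positive number, the function
$$
y_1(t):=e^{i\omega t}(1+ce^{\beta t}),\qquad Q(D)y_1(t)=Q(i\omega)e^{i\omega t}(1+qce^{\beta t}),
$$
satisfies both constraints on $(-\infty,T]$. By rigidity, $\chi(y_1)(0)$ is lost. By openness, so is $(1-\varepsilon)\chi(y_1)(0)$ for some $\varepsilon\in(0,1)$.

Put $\bar y(t):=(1-\varepsilon)\zeta(1-t/a)\,y_1(t-a)$. It starts from the zero state, and on $[0,a+T]$ it satisfies $|\bar y|<1$ and $|Q(D)\bar y|\le(1-\varepsilon)u_{\max}+O(1/a)$. For large $a$, Lemma A.4 applies.

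*Part (b).* An *Euler spline* $\mathcal E$ is a periodic function of mean zero whose $r$-th derivative equals $V$ and $-V$ alternately between equidistant knots, where $V>0$. Kolmogorov's inequality [16] states that every real $y\in W^{r,\infty}(\mathbb R)$ satisfies
$$
\frac{\|y^{(k)}\|_\infty}{\|\mathcal E^{(k)}\|_\infty}\le\left(\frac{\|y\|_\infty}{\|\mathcal E\|_\infty}\right)^{1-k/r}\left(\frac{\|y^{(r)}\|_\infty}{V}\right)^{k/r},\qquad 0\le k<r. \tag{15}
$$
We normalize $\|\mathcal E\|_\infty=\mathcal E(0)=2$. If the knot spacing is $\tau$, then $V=C_r\tau^{-r}$ with a constant $C_r$.

Suppose $|y|\le2$ and $|y^{(r)}|\le V$ on $\mathbb R$, and $y=\mathcal E$ on a left half-line. We claim that $y=\mathcal E$. The cubic spline $F=\mathcal E^{(r-3)}$ takes the values $\pm\|F\|_\infty$ alternately at the knots, and (15) gives $|y^{(r-3)}|\le\|F\|_\infty$. Put $w=y^{(r-3)}-F$, and suppose $w$ vanishes up to a knot, say a minimum of $F$. Until the next knot $F'''=-V$, so $w'''\ge0$. At that knot $w\le0$. Hence $w=0$ on the whole interval. The case of a maximum is symmetric, and induction proves the claim.

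Let $L=T+2$. Let $\mathcal V$ be the set of states at time $-L$ from which some trajectory on $[-L,\infty)$ satisfies $|y|\le2$, $|y^{(r)}|\le V$ and $|y(0)|\le1$. This set is closed by the compactness argument above, and by the claim it does not contain $\chi(\mathcal E)(-L)$. Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)\chi(\mathcal E)(-L)\notin\mathcal V$.

Put $\kappa(t)=\zeta(-(t+L)/N)$. For any $b_n$ with $|b_n-n^2|\le\frac12$, let
$$
\bar y(t):=(1-\varepsilon)(\kappa\mathcal E)(t-b_n),\qquad a:=b_n-L. \tag{16}
$$
For large $N$ we have $|\bar y^{(r)}|\le V$. For large $n$, depending on $N$, the function $\bar y$ starts from the zero state, and $\psi_\square=2$ wherever $\bar y\ne0$ on $[0,a+T]$. Since $\psi_\square\le2$ and $\psi_\square(b_n)\le1$, no input bounded by $V$ keeps the solution from $\chi(\bar y)(a)$ in the funnel. Take $V=u_{\max}$ and apply Lemma A.4.

*Part (c).* Let $Y(s)=\theta\max\{s,0\}^r/r!$, and define $s^\sharp$ by $Y(s^\sharp)=1$. Since $r\ge2$ and $Y'(s^\sharp)>0$, the state $\chi(Y)(s^\sharp)$ is lost for the input bound one. By openness, so is $\chi(Y)(s^\sharp-2c)$ for some $c\in(0,s^\sharp/2)$.

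With $\lambda=u_{\max}^{1/r}$, put $\bar y(t)=Y(\lambda(t-b))$. Choose $b\ge0$ so that $a=b+(s^\sharp-2c)/\lambda$ is a multiple of $\delta$. By scaling, $\chi(\bar y)(a)$ is lost. If $T-\delta\le c/\lambda$, then $|\bar y|<1$ on $[0,a-\delta+T]$, and Lemma A.4 applies.

*Part (d).* Use the Euler spline with knot spacing $\tau$, and put $C=(C_r/\theta)^{1/r}$, so that $V\le\theta u_{\max}$.

Let $|y|\le2$ on $\mathbb R$, and let $y^{(r)}$ be a bounded step function on $\tau\mathbb Z$ with $W=\|y^{(r)}\|_\infty$. Then $\|y^{(r-1)}\|_\infty\ge W\tau/2$, while $\|\mathcal E^{(r-1)}\|_\infty=V\tau/2$. So (15) gives $W/V\le(W/V)^{1-1/r}$, that is, $W\le V$. This is the classical Bernstein-type inequality for cardinal splines. It shows that every global closed loop, extended by zero to negative times, has its input bounded by $V$.

Since $\tau\le1$, we can choose $b_n$ in (16) so that $\mathcal E(\cdot-b_n)$ has the knots $\tau\mathbb Z$. Write $\mathcal E(\cdot-b_n)=\sum_je_jB_j$. Here $B_j$ is the B-spline of degree $r$ supported on $[j\tau,(j+r+1)\tau]$, and the coefficients $e_j$ have constant modulus [17]. Replace $\bar y$ by
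$$
(1-\varepsilon)\sum_j\kappa(j\tau-b_n)\,e_jB_j .
$$
The $B_j$ form a non-negative partition of unity, so this changes $\bar y$ by $O(1/N)$. For large $N$, the new function has modulus less than $2$, vanishes before $a-N$, and has the same state at time $a$. Its input is a step function, and is therefore bounded by $V\le\theta u_{\max}$. By the first part of Lemma A.4, for large $n$ some stage cost steers the closed loop into this state. From there no input bounded by $V$ keeps the error in the funnel, so the algorithm fails.

*Part (e).* Put $H=\|\dot y\|\exp(\|y\|^2/2)$ and $J=\det(y,\dot y)$. Then $\frac d{dt}H^2=2\exp(\|y\|^2)\langle\dot y,u\rangle$ and $\dot J=\det(y,u)$. Within the funnel, therefore,
$$
|\dot H|\le\exp(2)\,u_{\max},\qquad |\dot J|\le2u_{\max}.
$$
At $t=n^2$ the funnel forces $|J|\le H/2$. A state that moves along the unit circle with speed $w$ has $|J|=w$ and $H=\exp(\frac12)w$. Since $\exp(\frac12)<2$, such a state is lost at time $a=n^2-T-2$ once $w$ exceeds a threshold that does not depend on $n$.

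For large $n$ this state can be reached during the preceding interval on which $\psi_\square=2$. First move slowly from the origin to a rest point on the unit circle. Then take $y=(\cos\phi,\sin\phi)$, for which $\|u\|=|\ddot\phi|$, and accelerate with $\ddot\phi=\theta u_{\max}$ up to speed $w$. With $u=0$ the motion stays on the circle until time $a+T$. Lemma A.4 completes the proof. ∎
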